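# Training sets that certify energy-aware bi-Lipschitz embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy-aware embedding is a matrix with $r$ rows and squared Frobenius norm at most $b$, chosen to distort the distances in a data set as little as possible. We ask how well the optimal distortion of a data set is predicted by its most informative $p$ points. For $r\ge2$, $b\ge 3$ and data of optimal distortion at most $\delta$, of any size and dimension, the worst-case error is
$$\Theta\Big(\min\Big\{\delta,\ \sqrt{b/p}+\frac{rb}{r^2+\ln p}\Big\}\Big).$$
Accuracy $\epsilon$ thus requires $\exp(\Theta(rb/\epsilon))$ points when $r$ is at most a small multiple of $b/\epsilon$, but only $\Theta(b/\epsilon^2)$ points once $r$ is a large multiple of it. The upper bound is a dimension-free Helly theorem for a nonconvex problem. We prove it by averaging locally learned matrices without adding rows. Matrices with a single row obey a different law.

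## I. Introduction

Random matrices reduce dimension while nearly preserving distances [1], but a matrix fitted to the data can do so with fewer rows. Hegde et al. [2] learn such a matrix by semidefinite programming. Sadeghian, Bah and Cevher [3] fix both the number of rows and the *energy*, or squared Frobenius norm, and minimize the following quantity.

**Definition 1** ([2], [3]). The secant set of a finite $\mathcal X\subset\mathbb R^n$ is
$$\mathcal S(\mathcal X)=\{(x-x')/\|x-x'\|:\ x,x'\in\mathcal X,\ x\ne x'\}.$$
The restricted isometry constant (RIC) of a matrix $\Phi$ on a set $\mathcal S$ of unit vectors is
$$\delta(\Phi,\mathcal S)=\sup_{v\in\mathcal S}\big|\|\Phi v\|^2-1\big|.$$

A design of this kind is computed on a training set and then used on a larger population. In this paper we ask whether the training set can tell us that the budgets are sufficient. If *every* $p$ points of the population can be embedded with a given RIC, what RIC can be achieved on all of it? Equivalently, how optimistic can the best possible choice of $p$ training points be?

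Our main contribution is the answer up to absolute constants (Theorem 1). The energy budget makes the error tend to zero with $p$, uniformly over all populations. The row budget makes it do so only as $1/\ln p$. The number of points needed grows exponentially with the number of rows and then collapses to a polynomial.

**Notation:** Throughout, $r\ge1$ and $p\ge2$ are integers, $h=\lfloor p/2\rfloor$, $b\ge3$ and $0<\delta\le1$. A matrix is *admissible* if it has $r$ rows and $\|\Phi\|_F^2\le b$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $t_+=\max\{t,0\}$. The constants $c,C>0$ and all implied constants are absolute.

**Outline:** Section II gives background and states the problem. Section III describes the averaging design, and Section IV states the main theorem and proves the upper bounds. Section V constructs data sets that match them, and Section VI concludes.

## II. Background and problem description

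Algorithms for learning near-isometries are developed in [2]–[5]. Generalization is discussed in [3] for signals close to the training data, and in [6] for learned subsampling. To control all secants by closeness one needs a net of the secant set, as in [7]. The size of such a net is not bounded in terms of $r$ and $b$.

Dimension-free local-to-global results are known for convex constraints. The closest to our question is the Helly theorem of Adiprasito, Bárány, Mustafa and Terpai [8]. Applied to $B=\Phi^T\Phi$ and followed by eigenvalue truncation, it gives an error of $O(b/\sqrt p+b/r)$. Spectral sparsification [9], [10] improves the first term to $\sqrt{b/p}$, as we show in Section IV-B. Neither bound tends to zero for a fixed number of rows. For general metrics, Matoušek and Sidiropoulos [11] show that approximate embeddability in the plane is not decided by subsets of any bounded size. We know of no earlier local-to-global bound for the problem of [3] that tends to zero at fixed rank.

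The rank and trace constrained program of [3] has optimal value
$$\delta^*(\mathcal S)=\min\{\delta(\Phi,\mathcal S):\ \Phi\text{ admissible}\}.\tag{1}$$
Taking $\Phi=0$ shows that $\delta^*\le1$. For a point set we write $\delta^*(\mathcal X)=\delta^*(\mathcal S(\mathcal X))$, which is zero if there are no secants. The largest value that a training set of size $p$ can report is
$$\delta_p^*(\mathcal X)=\max\{\delta^*(\mathcal Y):\ \mathcal Y\subseteq\mathcal X,\ |\mathcal Y|\le p\}.$$
Our problem is to determine the gap
$$\Gamma(r,b,p,\delta)=\sup\{\delta^*(\mathcal X)-\delta_p^*(\mathcal X):\ \delta^*(\mathcal X)\le\delta\},\tag{2}$$
where $\mathcal X$ ranges over finite sets in all dimensions.

An upper bound on $\Gamma$ says that some training set predicts the optimal RIC. It does not say that an individual matrix learned on that set generalizes. A lower bound gives a population on which every matrix optimized on $p$ points is worse than its training RIC by that amount.

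## III. Proposed design and our algorithm

Fix $\mathcal X$ and put $\delta'=\delta_p^*(\mathcal X)$. For each $\mathcal Y\subseteq\mathcal X$ with $|\mathcal Y|\le p$, let $\Phi_{\mathcal Y}$ be any optimal matrix for $\mathcal Y$. We combine these into one matrix for $\mathcal X$.

### A. Reformulation as a game

As in [3], we use a zero-sum game. One player chooses a secant and the other chooses one of the matrices $\Phi_{\mathcal Y}$. The loss is
$$\mathcal L(v,\Phi)=\big(\big|\|\Phi v\|^2-1\big|-\delta'\big)_+ .\tag{3}$$
Applying the minimax theorem to hypotheses learned on small samples is an idea from sample compression [12].

**Lemma 1.** *There is a distribution $\mu$ on the matrices $\Phi_{\mathcal Y}$ such that $\mathbb E_\mu\mathcal L(v,\Phi)\le2b/\sqrt h$ for every $v\in\mathcal S(\mathcal X)$.*

*Proof.* By the minimax theorem it suffices to find, for each distribution $\pi$ on the secants, one $\mathcal Y$ with $\mathbb E_{v\sim\pi}\mathcal L(v,\Phi_{\mathcal Y})\le2b/\sqrt h$.

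Draw $v_1,\dots,v_h$ independently from $\pi$, and let $\mathcal Y$ consist of a pair of endpoints for each. Then $\mathcal L(v_i,\Phi_{\mathcal Y})=0$ for all $i$. The loss is a 1-Lipschitz function of $\|\Phi v\|^2$. With independent random signs $s_i$ and suprema over admissible $\Phi$, symmetrization and contraction [13, Ch. 26] give
$$
\begin{aligned}
\mathbb E\,\mathbb E_{v\sim\pi}\mathcal L(v,\Phi_{\mathcal Y})
&\le\frac2h\,\mathbb E\sup_\Phi\sum_i s_i\mathcal L(v_i,\Phi)\\
&\le\frac2h\,\mathbb E\sup_\Phi\Big\langle\Phi^T\Phi,\sum_i s_iv_iv_i^T\Big\rangle\le\frac{2b}{\sqrt h}.
\end{aligned}
$$
The last step uses $\|\Phi^T\Phi\|_F\le b$ and $\mathbb E\|\sum_i s_iv_iv_i^T\|_F^2=h$. ∎

### B. Tilted averaging

The mean of $\Phi^T\Phi$ under $\mu$ is accurate on every secant, but its rank can be large. The mean of $\Phi$ is admissible, but it can vanish, since $\Phi$ and $-\Phi$ are equally good. We therefore reweight $\mu$ until $\Phi$ is concentrated, and average afterwards.

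> **Algorithm 1** Tilted averaging
>
> **Input:** a distribution $\mu$ on admissible matrices, and $\sigma>0$.
>
> 1. Find a global maximizer $W\in\mathbb R^{r\times n}$ of $F(W)=\ln\mathbb E_\mu e^{\langle W,\Phi\rangle}-\frac{\sigma^2}{2}\|W\|_F^2$.
> 2. Let $\nu$ have density proportional to $e^{\langle W,\Phi\rangle}$ with respect to $\mu$.
>
> **Return** $\widehat\Phi=\mathbb E_\nu\Phi$.

The maximizer exists because $F(W)\le\sqrt b\,\|W\|_F-\sigma^2\|W\|_F^2/2$. The output is admissible by convexity. We use this procedure to prove existence and make no claim about its running time.

Reweighting a distribution to make its second moment nearly rank one is an idea of Barak, Kothari and Steurer [14]. Eldan [15] studies the related exchange of entropy for covariance.

## IV. Analysis

**Theorem 1.** *For all $r\ge2$, $b\ge3$, $p\ge2$ and $0<\delta\le1$,*
$$\Gamma(r,b,p,\delta)=\Theta\Big(\min\Big\{\delta,\ \sqrt{\frac bp}+\frac{rb}{r^2+\ln p}\Big\}\Big).$$

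The proof is completed in Section V-C. Solving for $p$ gives the size of a certifying training set.

**Corollary 1.** *Let $0<\epsilon\le c\delta$. The least $p$ with $\Gamma(r,b,p,\delta)\le\epsilon$ is*
$$\exp\big(\Theta(rb/\epsilon)\big)\ \text{ if }\ 2\le r\le cb/\epsilon,\qquad \Theta(b/\epsilon^2)\ \text{ if }\ r\ge Cb/\epsilon.$$

*Proof.* By Theorem 1, up to constant factors in $\epsilon$, we need $p\ge b/\epsilon^2$ and $r^2+\ln p\ge rb/\epsilon$. In the first range $r^2$ is a small fraction of $rb/\epsilon$, and the condition on $\ln p$ dominates. In the second range that condition holds automatically. ∎

### A. Guarantees for tilted averaging

**Lemma 2.** *In Algorithm 1, the density of $\nu$ with respect to $\mu$ is at most $e^{b/(2\sigma^2)}$. Moreover, for every $r\times n$ matrix $V$,*
$$\mathbb E_\nu e^{\langle V,\Phi-\widehat\Phi\rangle}\le e^{\sigma^2\|V\|_F^2/2}.\tag{4}$$
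*Consequently, for every unit vector $v$ and any value $\delta'\ge0$ in (3),*
$$\big|\|\widehat\Phi v\|^2-1\big|\le\delta'+r\sigma^2+e^{b/(2\sigma^2)}\,\mathbb E_\mu\mathcal L(v,\Phi).\tag{5}$$

*Proof.* Since $F(W)\ge F(0)=0$, the logarithm of the density is at most
$$\sqrt b\,\|W\|_F-\sigma^2\|W\|_F^2/2\le b/(2\sigma^2).$$
The condition $\nabla F(W)=0$ reads $\widehat\Phi=\sigma^2W$. With this identity, $F(W+V)\le F(W)$ rearranges to (4).

Expanding (4) at $V=0$ shows that each of the $r$ coordinates of $\Phi v$ has variance at most $\sigma^2$ under $\nu$. Hence
$$0\le\mathbb E_\nu\|\Phi v\|^2-\|\widehat\Phi v\|^2\le r\sigma^2 .$$
Also $|\mathbb E_\nu\|\Phi v\|^2-1|\le\delta'+\mathbb E_\nu\mathcal L(v,\Phi)$. The density bound now gives (5). ∎

**Theorem 2.** *If $p\ge4$, some convex combination of the matrices $\Phi_{\mathcal Y}$ has RIC at most $\delta_p^*(\mathcal X)+5rb/\ln h$ on all of $\mathcal S(\mathcal X)$.*

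*Proof.* Apply (5) with $\mu$ from Lemma 1 and $\sigma^2=2b/\ln h$. The excess over $\delta'$ is at most $2rb/\ln h+2bh^{-1/4}$, and $h^{-1/4}\ln h\le4/e$. ∎

The same argument gives a union bound in which the number of secants plays no role.

**Corollary 2.** *Let $\mathcal S$ be any set of unit vectors in $\mathbb R^n$, and let $0<\eta<1$. Suppose that a random admissible $\Phi$ satisfies $\Pr\{|\|\Phi v\|^2-1|>\delta'\}\le\eta$ for each $v\in\mathcal S$. Then*
$$\delta^*(\mathcal S)\le\delta'+2rb/\ln(1/\eta).$$

*Proof.* Here $\mathbb E\mathcal L(v,\Phi)\le b\eta$. Use (5) with $\sigma^2=b/\ln(1/\eta)$, together with $\sqrt\eta\,\ln(1/\eta)\le2/e$. ∎

### B. Bounds for many rows

For large $r$ we use a theorem of Cohen, Nelson and Woodruff [10], which extends [9]. It states that if $\|A\|^2\le1$, $\|A\|_F^2\le k$ with $k\ge1$, and $0<\epsilon<1$, then some diagonal matrix $D$ with at most $C_0k/\epsilon^2$ nonzero entries satisfies $\|A^TD^2A-A^TA\|\le\epsilon$. The constant $C_0$ is absolute.

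**Proposition 1.** $\delta^*(\mathcal X)\le\delta_p^*(\mathcal X)+C\sqrt{b/p}+b/r$.

*Proof.* Let $\mathcal B=\{B\succeq0:\operatorname{tr}B\le b\}$ and $\delta_\infty=\min_{B\in\mathcal B}\max_{v\in\mathcal S(\mathcal X)}|v^TBv-1|$. Keeping the $r$ largest eigenvalues changes $B$ by at most $b/r$ in operator norm. Hence $\delta^*(\mathcal X)\le\delta_\infty+b/r$.

Put $\epsilon=\sqrt{2C_0b/h}$. We show that $\delta_\infty\le\delta'+40\epsilon$, and may assume $\epsilon\le1/4$. By the minimax theorem there are nonnegative weights $y_v^+,y_v^-$ of total sum 1 with
$$\delta_\infty\le\sum_v(y_v^+-y_v^-)(v^TBv-1)\quad\text{for all }B\in\mathcal B.\tag{6}$$

Let $y$ be either $y^+$ or $y^-$, and put $Q=I/b+\sum_vy_vvv^T$. The matrix $A$ with rows $\sqrt{y_v/2}\,(v^TQ^{-1/2},1)$ has $\|A\|^2\le1$ and $\|A\|_F^2\le b$. Sparsify it and set $y'_v=D_{vv}^2y_v$. At most $h/2$ of these weights are nonzero. The two diagonal blocks of $A^TD^2A-A^TA$ give
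$$-2\epsilon Q\preceq\sum_v(y_v'-y_v)vv^T\preceq2\epsilon Q,\qquad\Big|\sum_v(y'_v-y_v)\Big|\le2\epsilon .$$

The two choices of $y$ select at most $h$ secants in total. So one $B\in\mathcal B$ has $|v^TBv-1|\le\delta'\le1$ on all of them. Put $t=\sum_vy_vv^TBv$ and $t'=\sum_vy'_vv^TBv$. Then $t'\le3$ and $|t-t'|\le2\epsilon(1+t)$. Thus $t\le7$ and $|t-t'|\le16\epsilon$. It follows that
$$\Big|\sum_vy_v(v^TBv-1)\Big|\le\delta'\sum_vy'_v+18\epsilon\le\delta'\sum_vy_v+20\epsilon .$$
Adding these inequalities for $y^+$ and $y^-$ and using (6) proves the claim. ∎

## V. Extremal data sets

### A. Reduction to sets of directions

**Lemma 3.** *Let $\mathcal S$ be a set of unit vectors in $\mathbb R^n$ with $\delta^*(\mathcal S)<\delta$. Suppose that $\delta^*(\mathcal T)\le\delta'$ for all $\mathcal T\subseteq\mathcal S$ with $|\mathcal T|\le p$. Then $\Gamma(r,b,p,\delta)\ge\delta^*(\mathcal S)-\delta'$.*

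*Proof.* For admissible $\Phi$, the function $\|\Phi v\|^2$ is $2b$-Lipschitz on the unit sphere. Take a finite $\rho$-net $v_1,\dots,v_N\in\mathcal S$ of $\mathcal S$, with $\rho<1$. Let $\mathcal X$ consist of $x_0=0$ and $x_j=(2/\rho)^jv_j$.

For $i<j$, the direction of $x_j-x_i$ is within $\rho$ of $v_j$, and it equals $v_j$ when $i=0$. Hence $|\delta^*(\mathcal X)-\delta^*(\mathcal S)|\le2b\rho$ and $\delta_p^*(\mathcal X)\le\delta'+2b\rho$. Let $\rho\to0$. ∎

Our examples live in an orthogonal sum $\mathbb Re_0\oplus\mathbb R^{r+1}\oplus\mathcal H$. For a parameter $\tau\in[0,1/2]$, put $\alpha_\pm=\sqrt{(1\pm\tau)/2}$ and
$$\mathcal A=\{\alpha_+e_0+\alpha_-g:\ g\in\mathbb R^{r+1},\ \|g\|=1\}.$$
Every matrix with $r$ rows annihilates some such $g$. Therefore
$$\big|\alpha_+^2\|\Phi e_0\|^2-1\big|\le\delta(\Phi,\mathcal A).\tag{7}$$
For a set $\mathcal U$ of unit vectors in $\mathcal H$, let
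$$\mathcal S_{\mathcal U}=\mathcal A\cup\{\alpha_-e_0+\alpha_+u:\ u\in\mathcal U\}.$$
The single row $\sqrt2\,e_0$ shows that $\delta^*(\mathcal S_{\mathcal U})\le\tau$.

**Proposition 2.** $\Gamma(r,b,p,\delta)\ge\min\{\delta/2,\ \tfrac14\sqrt{b/p}\}$.

*Proof.* Let $\tau$ be this minimum, and let $\mathcal U=\{e_1,\dots,e_N\}$ be orthonormal. An optimal $\Phi$ for $\mathcal S_{\mathcal U}$ has $\|\Phi e_0\|^2\le2$ by (7). It also has $\|\Phi e_i\|^2\le b/N$ for some $i\ge1$. Hence
$$\delta^*(\mathcal S_{\mathcal U})\ge1-\big(\sqrt{1-\tau}+\sqrt{b/N}\big)^2,$$
which tends to $\tau$ as $N\to\infty$.

Put $\beta=(\alpha_+-\alpha_-)/\alpha_+^2\le2\tau$. For $J\subseteq\{1,\dots,N\}$ with $|J|\le p$, the row $e_0/\alpha_++\beta\sum_{i\in J}e_i$ has inner product 1 with all of $\mathcal A$ and with the vectors indexed by $J$. Its energy is at most $2+4p\tau^2\le2+b/4\le b$. Apply Lemma 3 with $\delta'=0$. ∎

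### B. A tree of nearly valid embeddings

The next construction forces a matrix of rank $q$ to choose a path down a tree. Each step selects one of at least $2^q$ children at constant energy cost. The resulting matrix fails only at the leaf it reaches.

**Lemma 4.** *For integers $q,d\ge1$ there are a set $\mathcal U=-\mathcal U$ of unit vectors in a finite-dimensional space $\mathcal H$ and at least $2^{qd}$ linear maps $\Psi_\ell:\mathcal H\to\mathbb R^q$, each of energy at most $q+9d$, such that:*

1. *every linear map on $\mathcal H$ of rank at most $q$ annihilates some $u\in\mathcal U$;*
2. *for each $u\in\mathcal U$, we have $1/17\le\|\Psi_\ell u\|\le5$ for all but at most one $\ell$.*

*Proof.* Let $\mathcal Z\ni0$ be a maximal subset of the ball of radius 3 in $\mathbb R^q$ with pairwise distances at least 1. Unit balls centered at $\mathcal Z$ cover that ball, so $|\mathcal Z|\ge3^q$. Thus $\mathcal Z^*=\mathcal Z\setminus\{0\}$ has at least $2^q$ elements.

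The nodes of the tree are the words over $\mathcal Z^*$ of length at most $d$. The root is the empty word and the leaves are the words of length $d$. Let $\mathcal H$ be the orthogonal sum of $\mathbb R^q$ and one coordinate $e_a$ for each internal node $a$. Set $e_a=0$ for leaves.

For a leaf $\ell=z_1\cdots z_d$, let $\Psi_\ell$ be the identity on $\mathbb R^q$ and put
$$\Psi_\ell e_a=\begin{cases}z_{j+1}&\text{if }a=z_1\cdots z_j,\ 0\le j<d,\\0&\text{otherwise.}\end{cases}$$
Its energy is at most $q+9d$.

Write $\mathcal Z_a=\mathcal Z^*$ if $a$ is the root, and $\mathcal Z_a=\mathcal Z$ otherwise. Let $\mathcal U$ consist of the normalizations, with both signs, of the following vectors, where $w\in\mathbb R^q$ and $a$ is internal:

- (T0) $w$, for $w\ne0$;
- (T1) $e_a-w$, for $\operatorname{dist}(w,\mathcal Z_a)\ge1/4$;
- (T2) $e_a+e_{az}-w$, for $z\in\mathcal Z^*$ and $\|w-z\|\le1/2$.

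To prove 1, let $\Psi$ have rank at most $q$, and suppose that it annihilates no vector of type (T0) or (T1). It is then injective on $\mathbb R^q$, so its range is $\Psi(\mathbb R^q)$. Hence $\Psi e_a=\Psi w_a$ for a unique $w_a\in\mathbb R^q$. By (T1), each $w_a$ is within $1/4$ of some $z(a)\in\mathcal Z_a$. At leaves we have $w_a=z(a)=0$.

Start at the root, where $z(a)\ne0$, and repeatedly pass from $a$ to its child $a\,z(a)$. We reach an internal node $a$ with $z:=z(a)\ne0$ and $z(az)=0$. Then $w=w_a+w_{az}$ is within $1/2$ of $z$. So $\Psi$ annihilates the (T2) vector $e_a+e_{az}-w$.

To prove 2, note that each listed vector $u$ involves at most two of the coordinates $e_a$. Thus $\|\Psi_\ell u\|\le\sqrt{1+9+9}\,\|u\|\le5\|u\|$. The lower bound is clear for (T0). For (T1) we have $\Psi_\ell e_a\in\mathcal Z_a$, so $s=\|\Psi_\ell u\|\ge1/4$ and
$$\|u\|\le1+\|w\|\le4+s\le17s.$$

For (T2), suppose that $az\ne\ell$. If $az$ is not a prefix of $\ell$, then $\Psi_\ell(e_a+e_{az})\in\mathcal Z\setminus\{z\}$. If it is a proper prefix, then $\Psi_\ell(e_a+e_{az})\in z+\mathcal Z^*$. In both cases this point is at distance at least 1 from $z$. So $\|\Psi_\ell u\|\ge1/2$, while $\|u\|\le\sqrt{2+3.5^2}<4$. ∎

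**Proposition 3.** *For $r\ge2$, with $\kappa=1/50000$,*
$$\Gamma(r,b,p,\delta)\ge\kappa\min\Big\{\frac\delta2,\ \frac{rb}{6(r^2+\ln p)}\Big\}.$$

*Proof.* Apply Lemma 4 with $q=r-1$ and $d=\lceil(1+\log_2p)/q\rceil$. There are more than $p$ leaves, and $q+d\le6(r^2+\ln p)/r$. Put $\tau=\min\{\delta/2,\ b/(q+d)\}$.

We first show that $\delta^*(\mathcal S_{\mathcal U})=\tau$. Suppose that $\Phi$ has $r$ rows and RIC less than $\tau$. By (7), $E=\|\Phi e_0\|^2$ satisfies
$$2(1-\tau)/(1+\tau)<E<2.$$
Restrict $\Phi$ to $\mathcal H$ and project its values orthogonally to $\Phi e_0$. This map has rank at most $q$. So $\Phi u=t\,\Phi e_0$ for some $u\in\mathcal U$ and some $t$, and by symmetry we may take $t\ge0$.

The vectors $\alpha_-e_0\pm\alpha_+u$ have squared image norms $E(\alpha_-\pm\alpha_+t)^2$. If $\alpha_+t\le2\alpha_-$, the smaller is at most $E\alpha_-^2<1-\tau$. Otherwise the larger exceeds
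$$9E\alpha_-^2>9(1-\tau)^2/(1+\tau)\ge1+\tau,$$
since $\tau\le1/2$. Both cases contradict the choice of $\Phi$.

Now let $\mathcal T\subset\mathcal S_{\mathcal U}$ have at most $p$ elements. Each element rules out at most one leaf. Hence some $\ell$ satisfies the bounds of Lemma 4 for every $u$ occurring in $\mathcal T$. Define
$$\Phi_\ell(te_0+g+x)=\Big(\sqrt{2(1-\kappa\tau)}\;t,\ \frac{\sqrt\tau}{6}\Psi_\ell x\Big),\qquad g\in\mathbb R^{r+1},\ x\in\mathcal H.$$
This matrix has $r$ rows and energy at most $2+\tau(q+9d)/36\le2+b/4\le b$.

On $\mathcal A$ its squared image norms equal $(1-\kappa\tau)(1+\tau)$, which lies in $[1,1+(1-\kappa)\tau]$. On the rest of $\mathcal T$ they equal
$$(1-\kappa\tau)(1-\tau)+\frac{\tau(1+\tau)}{72}\|\Psi_\ell u\|^2 .$$
The last term lies between $\tau/(72\cdot17^2)\ge2\kappa\tau$ and $\tau$. The sum therefore lies in $[1-(1-\kappa)\tau,1]$. So $\delta^*(\mathcal T)\le(1-\kappa)\tau$, and Lemma 3 gives $\Gamma\ge\kappa\tau$. ∎

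For a uniformly random leaf, $\Phi_\ell$ has error above $(1-\kappa)\tau$ on any given vector of $\mathcal S_{\mathcal U}$ with probability less than $1/p$. Hence Corollary 2 is also optimal up to a constant factor when $r\ge2$ and $\ln(1/\eta)\ge r\max\{r,b\}$.

### C. Proof of Theorem 1

Propositions 2 and 3 together give the lower bound. For the upper bound, $\Gamma\le\delta$ by definition. If $\ln p\le r^2$, then $b/r\le2rb/(r^2+\ln p)$, and Proposition 1 applies. If $\ln p>r^2$, then $h\ge\sqrt p$, and Theorem 2 gives
$$\Gamma\le\frac{10rb}{\ln p}\le\frac{20rb}{r^2+\ln p}.\qquad∎$$

### D. A single row

The hypothesis $r\ge2$ is necessary. With one row and moderate RIC, the gap decays as a power of $p$.

**Proposition 4.** *For $b\ge18$,*
$$c\,p^{-26/b}\le\Gamma(1,b,p,\tfrac12)\le C\,p^{-1/(16b)}.$$

*Proof.* For the upper bound put $\zeta=h^{-1/(16b)}$. We may assume $\ln h\ge800b$, since otherwise $\zeta\ge e^{-50}$. Run Algorithm 1 as in Theorem 2, so that $\sigma\le1/20$. Fix a secant $v$ and let $Z=\Phi v$, with $\Phi$ drawn from $\nu$. Replacing $v$ by $-v$ if necessary, assume $m=\mathbb EZ\ge0$.

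Let $K=[\sqrt{1-\delta'},\sqrt{1+\delta'}]$. Since $\delta'\le1/2$, we have $\operatorname{dist}(|Z|,K)\le2\mathcal L(v,\Phi)$. By convexity and Lemmas 1 and 2,
$$\operatorname{dist}(\mathbb E|Z|,K)\le4bh^{-1/4}\le2\zeta .$$
In particular $m\ge\mathbb E|Z|-\sigma\ge1/2$. The Gaussian tail bound implied by (4) now gives
$$0\le\mathbb E|Z|-m=2\,\mathbb E(-Z)_+\le2\int_0^\infty e^{-(m+t)^2/(2\sigma^2)}dt\le e^{-1/(8\sigma^2)}=\zeta .$$
Thus $\operatorname{dist}(m,K)\le3\zeta$, and $\widehat\Phi$ has RIC at most $\delta'+9\zeta$.

For the lower bound put $d=\lfloor(b-10)/8\rfloor\ge b/26$ and $N=\lfloor p^{1/d}\rfloor+1$. Take the complete $N$-ary tree of depth $d$, with a coordinate $e_a$ at every node. Let $u_a$ be the normalization of $e_a-\sum_{a'}e_{a'}$, where $a'$ runs over the children of $a$, if any. Let $\mathcal S$ consist of $\mathcal A$ with $\tau=0$, together with the vectors
$$\frac{e_0-e_a}{\sqrt2},\qquad\frac{e_0\pm u_a}{\sqrt2},\qquad\frac{7e_0-e_{\rm root}}{\sqrt{50}}.$$
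A suitable multiple of $e_0$ has RIC below $1/3$ on $\mathcal S$.

For each path $P$ from the root to a leaf, the row $\sqrt2\,(e_0+2\sum_{a\in P}e_a)$ has energy $8d+10\le b$. It preserves the length of every vector in $\mathcal S$ except $(e_0+u_\ell)/\sqrt2$, where $\ell$ is the leaf of $P$. There are more than $p$ leaves, so every $p$ vectors of $\mathcal S$ can be embedded with RIC zero.

Suppose that a row $w$ has RIC at most $\epsilon=c/N$ on $\mathcal S$, with $c$ small. By (7), after a change of sign, $w_0=\sqrt2+O(\epsilon)$. The first family of vectors gives $w_a=2\sqrt2\,\xi_a+O(\epsilon)$ with $\xi_a\in\{0,1\}$. The last vector forces $\xi_{\rm root}=1$.

Subtracting the two constraints in the middle family gives $\langle w,u_a\rangle=O(\epsilon)$. So the integer $\xi_a-\sum_{a'}\xi_{a'}$ is $O(N\epsilon)$, and hence zero. Induction from the leaves gives $\xi_{\rm root}=0$, a contradiction. Lemma 3 yields $\Gamma\ge c/N$, and $N\le2p^{26/b}$. ∎

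## VI. Conclusions

We determined how well $p$ points can predict the optimal RIC of an energy-aware embedding with at least two rows. A bounded number of points always suffices for a given accuracy $\epsilon$, and a weighted average of locally learned matrices attains that accuracy on the whole population. The number is exponential in $rb/\epsilon$ until there are enough rows for eigenvalue truncation to be harmless. Our extremal data sets have high dimension and widely varying pairwise distances. We leave open the size of the gap when either is restricted.
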